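# Exact tail asymptotics for cumulative processes sampled at dependent Weibull-type times, with an application to an on/off queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{B(t)\}$ be a cumulative process with drift $b>0$ and positive asymptotic variance. Let $T$ be a random time whose tail is equivalent to a smooth Weibull-type tail of index $\beta\in(0,1)$. When $T$ may depend on $B$, the formula $\mathsf P(B(T)>bx)\sim\mathsf P(T>x)$ has been established for $\beta<1/3$. We determine what replaces it for all $0<\beta<1$, assuming that the cycles have a stretched exponential moment of some order greater than $2\beta/(1+\beta)$. For $\beta\ge1/3$ this order cannot be lowered.

Among non-anticipating times with a given law, we find the largest and the smallest tail of $B(T)$ explicitly, up to a factor $1+o(1)$. Each is attained by one randomized stopping time that does not depend on $x$. The formulas contain the first zero of the Airy function, which for Weibull laws affects the asymptotics exactly when $\beta\ge3/5$. We also find the two extreme tails under unrestricted dependence, and the exact tail under independent sampling. The results give sharp asymptotic bounds on the loss probability of a finite-buffer on/off queue in a Markovian environment.

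**Keywords:** cumulative process; sampling; stopping time; Weibull tail; Airy function; loss probability

**Mathematics Subject Classification:** 60F10 · 60G40 · 60G50 · 60K25

## 1. Introduction

This paper studies how much the tail of a sampled cumulative process can change when the law of the sampling time is fixed but its dependence on the process is not.

Let $\{B(t);t\ge0\}$ be a real-valued, possibly delayed, cumulative process with càdlàg paths and regenerative points $0\le\tau_0<\tau_1<\cdots$. Cycle $0$ consists of $\tau_0$ and the path on $[0,\tau_0]$. Cycle $n\ge1$ consists of $\Delta\tau_n=\tau_n-\tau_{n-1}$ and the path $B(\tau_{n-1}+u)-B(\tau_{n-1})$, $0\le u\le\Delta\tau_n$. The cycles are independent, and identically distributed for $n\ge1$. Put $\Delta B_n=B(\tau_n)-B(\tau_{n-1})$, $M(t)=\sup_{u\le t}B(u)$, and

$$b=\frac{\mathsf E[\Delta B_1]}{\mathsf E[\Delta\tau_1]},\qquad \sigma^2=\frac{\mathsf E[(\Delta B_1-b\Delta\tau_1)^2]}{\mathsf E[\Delta\tau_1]}.$$

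We measure the sizes of the cycles by

$$R_0=\tau_0+\sup_{t\le\tau_0}|B(t)|,\qquad R_n=\Delta\tau_n+\sup_{\tau_{n-1}\le t\le\tau_n}|B(t)-B(\tau_{n-1})|.$$

Masuyama [16] gives sufficient conditions for

$$\mathsf P(B(T)>bx)\sim\mathsf P(M(T)>bx)\sim\mathsf P(T>x),\qquad x\to\infty,\tag{1.1}$$

extending results of Robert and Segers [19] and Jelenković et al. [12]. For Weibull times they yield the following.

**Proposition 1.1 (from Theorems 3.1 and 3.3 in [16]).** *Let $b>0$, $\mathsf P(T>t)\sim e^{-t^\beta}$ and $\mathsf E[\exp\{R_n^\gamma\}]<\infty$ for $n=0,1$. Then (1.1) holds in each of the following cases:*

1. *$B$ is nondecreasing, $\beta<1/3$ and $\gamma>3\beta/2$;*
2. *$T$ is independent of $B$, $\beta<1/2$ and $\gamma>\beta$.*

For lighter tails the fluctuations of $B$ matter. Under independent sampling, exact asymptotics were found by Asmussen et al. [1] for the Poisson process and by Foss and Korshunov [8] for renewal processes. Their extension to cumulative processes is left open in [16, Section 1].

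Under dependent sampling the law of $T$ no longer determines the tail of $B(T)$, so the problem is to find the extreme tails. We know of no earlier exact formula for them, even for sums of i.i.d. variables. The problem arises in the queue of [16, Section 4], where the length of an on-period may depend on the arrivals during that period.

Times that do not depend on future increments are studied in [5, 9], in regimes governed by one large increment. Optimal stopping of Brownian motion under a constraint on the law of the stopping time is studied in [2, 4] and is related to the inverse first-passage problem [6]. These works characterize the boundaries implicitly. Precise large-time asymptotics are known for the free boundary corresponding to a constant hazard rate [3].

Our contributions concern smooth Weibull-type laws of any index $\beta\in(0,1)$ and processes with $b,\sigma>0$, not necessarily monotone.

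- Theorem 3.1, the main result, gives the exact largest and smallest tails over non-anticipating times, when $\gamma>2\beta/(1+\beta)$.
- Theorem 3.2 does the same for unrestricted dependence. The answers are in general different.
- Theorem 3.3 gives the exact tail under independence when $\gamma>\beta$. This answers the question in [16] for this class of laws.

The Airy term in Theorem 3.1 is the cost of staying above a curved boundary. This mechanism is known from Groeneboom [10] and Ferrari and Spohn [7]; see Ott and Velenik [18] for random walks. An integral of the same form gives the delay of time-inhomogeneous branching processes and Fisher–KPP fronts in Maillard and Zeitouni [14], Nolen et al. [17] and Mallein [15]. We take the idea of combining an exponential tilt with an Airy profile from that literature. Here the estimates must hold for regenerative increments without exponential moments, and simultaneously for all non-anticipating times, so we prove them directly.

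Section 2 contains definitions, Section 3 the results and Section 4 the application. Technical lemmas are stated in Appendix A and proved in Appendix B. The theorems are proved in Appendix C.

## 2. Basic Definitions

The symbols $C,c,\varepsilon$ denote positive constants that may change from place to place. We write $f\lesssim g$ if $\limsup f/g\le1$, and $f\asymp g$ if $f/g$ eventually lies between two positive constants. The notation $\tilde O(g(t))$ means $O(g(t)(\log t)^C)$.

### 2.1 Sampling times

**Assumption 2.1.** The distribution $G$ on $[0,\infty)$ has tail $\overline G(t)\sim e^{-Q(t)}$. The function $Q$ is three times continuously differentiable on some $[t_0,\infty)$, $q:=Q'>0$, and for some $\beta\in(0,1)$,

$$tq'(t)/q(t)\to\beta-1,\qquad q''(t)=O(q(t)/t^2).$$

Thus $q$ is regularly varying and $Q(t)\sim tq(t)/\beta$. We put $Q(t)=Q(t_0)$ for $t<t_0$. Tails equivalent to $Ct^r\exp\{-ct^\beta\}$, $r\in\mathbb R$, are examples. Lattice distributions are allowed.

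**Assumption 2.2.** For some $\gamma>0$, $\mathsf E[\exp\{R_n^\gamma\}]<\infty$ for $n=0,1$. Moreover, $b>0$ and $\sigma>0$.

**Definition 2.1.** A time $T$ is *non-anticipating* if, for every $n\ge0$, cycle $n+1$ is independent of the pair formed by cycles $0,\dots,n$ and $\mathbf 1(T>\tau_n)$. It is a *stopping rule* if, for every $t$, whether $T\le t$ is determined by the path of $B$ on $[0,t]$ and by auxiliary variables independent of the cycles.

Stopping rules and times independent of the cycles are non-anticipating. So are times that also observe the past of a Markovian environment driving $B$. The definition is a variant of Definition 2 in [9].

### 2.2 The extremal curves

Fix an integer $m$ with $m+1>2/(1-\beta)$. Let $\Lambda(\theta)=\sigma^2\theta^2/2+\cdots$ be the unique polynomial of degree at most $m$, with $\Lambda(0)=0$, such that

$$\mathsf E\exp\{\theta(\Delta B_1-b\Delta\tau_1)-\Lambda(\theta)\Delta\tau_1\}=1+O(\theta^{m+1})\tag{2.1}$$

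as a formal power series. Only moments up to order $m$ enter. For a random walk, $\Lambda$ is the truncated cumulant series of the centered step.

Put $\Lambda_\pm(\theta)=\Lambda(\pm\theta)$. For small $u>0$, let $p_\pm(u)$ be the small positive root of

$$p\Lambda_\pm'(p)-\Lambda_\pm(p)=u.$$

This root is analytic in $\sqrt u$, and $p_\pm(u)\sim\sqrt{2u}/\sigma$. Let $\lambda_\pm(t)=p_\pm(q(t))$, and let $-a=-2.338\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$. For $t\ge t_0$, define

$$d_\pm(t)=\int_{t_0}^t\left[\Lambda_\pm'(\lambda_\pm(s))-a\left(\frac{\Lambda_\pm''(\lambda_\pm(s))}{2}\right)^{1/3}\frac{|\lambda_\pm'(s)|^{2/3}}{\lambda_\pm(s)}\right]ds,\tag{2.2}$$

$$\hat d_\pm(t)=t\,\Lambda_\pm'\big(p_\pm(Q(t)/t)\big).\tag{2.3}$$

Their derivatives are eventually positive and of order $\sqrt{q(t)}$. We take $t_0$ so large that $0<d_\pm'<\min(1,b/2)$, and put $d_\pm=0$ on $[0,t_0]$. Finally, set

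$$b_\pm(t)=bt\pm d_\pm(t),\qquad \hat b_\pm(t)=bt\pm\hat d_\pm(t),$$

$$U_\pm(x)=\overline G(b_\pm^{-1}(x)),\qquad \hat U_\pm(x)=\overline G(\hat b_\pm^{-1}(x))$$

for large $x$.

## 3. Main Results

### 3.1 Dependent-sampling case

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold with $\gamma>2\beta/(1+\beta)$.*

*(i) Uniformly over all non-anticipating times $T$ with law $G$,*

$$U_-(x)\lesssim\mathsf P(B(T)>x)\le\mathsf P(M(T)>x)\lesssim U_+(x).$$

*(ii) There are stopping rules $T_+$ and $T_-$, each with law $G$, such that*

$$\mathsf P(B(T_\pm)>x)\sim U_\pm(x).$$

*Proof.* See Appendix C.1. ∎

Formula (2.2) has the following interpretation. To make $B(T)$ large, a rule stops the paths that fall behind a curve, and it may stop them at rate $q(t)$. This rate would pay for an extra speed $\Lambda_+'(\lambda_+(t))$. Because $q$ decreases, the curve bends, and part of the rate is spent on keeping the surviving paths above it. The second term in (2.2) is the resulting loss of speed.

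**Theorem 3.2.** *Under the assumptions of Theorem 3.1, every time $T$ with law $G$, however it depends on $B$, satisfies*

$$\hat U_-(x)\lesssim\mathsf P(B(T)>x)\le\mathsf P(M(T)>x)\lesssim\hat U_+(x).$$

*There are times $\hat T_\pm$ with law $G$, which are functions of $B$ and an independent uniform variable, such that $\mathsf P(B(\hat T_\pm)>x)\sim\hat U_\pm(x)$.*

*Proof.* See Appendix C.2. ∎

**Corollary 3.1.** *Under the same assumptions, let $Q(t)=t^\beta$ for $t\ge t_0$.*

*(i) As $x\to\infty$,*

$$\log\frac{U_\pm(bx)}{\overline G(x)}=\pm\frac\sigma b\,\frac{(2\beta)^{3/2}}{1+\beta}\,x^{(3\beta-1)/2}+O(x^{2\beta-1})+o(1),$$

$$\log\frac{\hat U_\pm(bx)}{\overline G(x)}=\pm\frac\sigma b\,\sqrt2\,\beta\,x^{(3\beta-1)/2}+O(x^{2\beta-1})+o(1).$$

*(ii) Let $U_\pm^\circ$ be defined like $U_\pm$, but without the second term in (2.2). Then*

$$\log\frac{U_\pm(bx)}{U_\pm^\circ(bx)}=\mp(1+o(1))\,\frac\sigma b\,\frac{3a\beta(1-\beta)^{2/3}}{(3-\beta)(2\beta)^{1/6}}\,x^{(5\beta-3)/6}+o(1).$$

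*Hence $U_\pm\sim U_\pm^\circ$ if and only if $\beta<3/5$.*

*Proof.* We have $\Lambda_\pm'(p_\pm(u))=\sigma\sqrt{2u}+O(u)$. The term subtracted in (2.2) is asymptotic to $\frac12a\sigma(1-\beta)^{2/3}(2\beta)^{-1/6}s^{-(3+\beta)/6}$. Also $b_\pm^{-1}(bx)=x\mp d_\pm(x)/b+O(x^\beta)$, and likewise for $\hat b_\pm$. Integrating and expanding $Q$ gives (i). For (ii), the two inverse curves differ by $(1+o(1))/b$ times the integral of the subtracted term; multiply this by $q(x)$. ∎

For example, let $\beta=1/3$. By choosing at random between $T_+$ and $T_-$, we see that the possible limits of $\mathsf P(B(T)>bx)/\mathsf P(T>x)$ over stopping rules form exactly the interval

$$\big[e^{-\sigma/(b\sqrt6)},\ e^{\sigma/(b\sqrt6)}\big].$$

Under unrestricted dependence, $1/\sqrt6$ is replaced by $\sqrt2/3$.

**Remark 3.1.** For $\beta\ge1/3$, the threshold $2\beta/(1+\beta)$ cannot be lowered in either theorem. Take $\beta<\kappa<2\beta/(1+\beta)$ and $B(t)=\sum_{i=0}^{\lfloor t\rfloor}X_i$, where the $X_i$ are i.i.d. with tail $e^{-y^\kappa}$. Assumption 2.2 holds for all $\gamma<\kappa$. The stopping rule $T=X_0^{\kappa/\beta}$ has tail $e^{-t^\beta}$, and Chebyshev's inequality gives

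$$\mathsf P(bT+\tfrac12T^{\beta/\kappa}>x)\lesssim\mathsf P(B(T)>x).$$

Since $\beta/\kappa>(1+\beta)/2\ge1-\beta$, the ratio of the left side to either $U_+(x)$ or $\hat U_+(x)$ tends to infinity. For $\beta<1/3$ and nondecreasing $B$, Proposition 1.1 has the weaker moment condition.

### 3.2 Independent-sampling case

For large $x$, let $t=t(x)\sim x/b$ and the small number $\theta=\theta(x)>0$ solve

$$b\theta+\Lambda(\theta)=q(t),\qquad t\,(b+\Lambda'(\theta))=x.\tag{3.1}$$

The first equation determines $\theta\sim q(t)/b$. The left side of the second then has derivative $b+o(1)$ in $t$, so the solution is unique. Put

$$\Pi(x)=\exp\{-Q(t)+tq(t)-\theta x\}.$$

**Theorem 3.3.** *Suppose that Assumptions 2.1 and 2.2 hold with $\gamma>\beta$. If $T$ has law $G$ and is independent of the cycles, then*

$$\mathsf P(B(T)>x)\sim\mathsf P(M(T)>x)\sim\Pi(x).$$

*Proof.* See Appendix C.3. ∎

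This is a saddle-point formula of the kind obtained in [1, 8].

## 4. Application

Consider the (ON/OFF-BMAP)/D/1/$K$ queue of [16, Section 4]. The server completes one customer per slot. In slot $n=0,1,\dots$ of an on-period, $N_n\ge1$ customers arrive. The batches are driven by a finite irreducible Markov chain, and the length $I^{\rm on}$ of the period may depend on them. The on-periods, together with their arrivals, are i.i.d. They are independent of the i.i.d. off-periods, which have generic length $I^{\rm off}$ and contain no arrivals.

Put

$$T=I^{\rm on}-1,\qquad B(t)=\sum_{n=0}^{\lfloor t\rfloor}(N_n-1),\qquad A=B(T).$$

The regenerative points are the visits of the chain to a fixed state. The queue length at the ends of off-periods satisfies

$$L_{j+1}=\big(\min(L_j+A_{j+1},K)-I^{\rm off}_{j+1}\big)^+.\tag{4.1}$$

With $L$ stationary and independent of $A$, the loss probability is

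$$P^{(K)}_{\rm loss}=\frac{\mathsf E[(L+A-K)^+]}{\mathsf E[A+I^{\rm on}]}.$$

**Proposition 4.1 (Jelenković [11, Theorem 5]).** *In (4.1), suppose that $A\ge0$, $0<\mathsf E[A]<\mathsf E[I^{\rm off}]$, and the equilibrium distribution of $A$ is subexponential. Then $\mathsf E[(L+A-K)^+]\sim\mathsf E[(A-K)^+]$ as $K\to\infty$.*

**Theorem 4.1.** *Suppose that the law $G$ of $T$ satisfies Assumption 2.1, that $b,\sigma>0$, and that $\mathsf E[A]<\mathsf E[I^{\rm off}]$. Suppose also that every batch size distribution, including the initial one, satisfies $\mathsf E[\exp\{N^\gamma\}]<\infty$ for some $\gamma>2\beta/(1+\beta)$. Put*

$$\pi(K)=b^{-1}q(K/b)\,\mathsf E[A+I^{\rm on}]\,P_{\rm loss}^{(K)}.$$

1. *If $T$ is non-anticipating, then $U_-(K)\lesssim\pi(K)\lesssim U_+(K)$. For $T=T_\pm$, $\pi(K)\sim U_\pm(K)$.*
2. *In general, $\hat U_-(K)\lesssim\pi(K)\lesssim\hat U_+(K)$. For $T=\hat T_\pm$, $\pi(K)\sim\hat U_\pm(K)$.*
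3. *If $T$ is independent of the batches and the chain, then $\pi(K)\sim\Pi(K)$.*

*Proof.* We may assume $\gamma<1$. Then $R_n^\gamma$ is at most the sum of $N_i^\gamma$ over the cycle. Weight each transition of the chain by $e^{\varepsilon N^\gamma}$. For small $\varepsilon$, the resulting matrix, with the regeneration state deleted, still has spectral radius below one. Thus $\mathsf E[\exp\{\varepsilon R_n^\gamma\}]<\infty$, and Assumption 2.2 holds with every smaller exponent.

Let $U$ be one of $U_\pm,\hat U_\pm,\Pi$. It is equivalent to a tail whose hazard rate is asymptotic to $q(x/b)/b$; for $\Pi$, this rate equals $\theta(x)$. Hence

$$\int_K^\infty U(x)\,dx\sim bU(K)/q(K/b).$$

A distribution whose hazard rate is regularly varying with index in $(-1,0)$ belongs to $\mathcal S^*$, so its equilibrium distribution is subexponential [13].

The lower bounds now follow from Section 3 and $L\ge0$. For the upper bounds, suppose $\mathsf P(A>x)\lesssim U(x)$. Extend $U$ to a tail function on $[0,\infty)$, and let $A^*$ have tail $\max\{\mathsf P(A>x),\min(U(x),\delta)\}$. This tail is equivalent to $U$, and $\mathsf E[A^*]<\mathsf E[I^{\rm off}]$ for small $\delta>0$. The loss per period in (4.1) is monotone in the inputs, so it suffices to apply Proposition 4.1 to $A^*$. ∎

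## Appendix A. Technical Lemmas

Fix a sign, put $X(t)=\pm(B(t)-bt)$, and omit the subscript from $\Lambda_\pm,p_\pm,\lambda_\pm,d_\pm,\hat d_\pm$. Let $\xi_n=\Delta\tau_n$ and $\eta_n=X(\tau_n)-X(\tau_{n-1})$.

Multiply $R_n$ by $1+b$ and decrease $\gamma$, keeping its assumed strict lower bound. We may then suppose that $\gamma<1$, that Assumption 2.2 still holds, and that $R_n$ also bounds the size of cycle $n$ of $X$. We write $(\xi,\eta,R)$ for a generic cycle with $n\ge1$, so that $\xi+|\eta|\le R$. Put

$$\ell(s)=(\log s)^{2/\gamma}.$$

### A.1 Tilting and deviation bounds

The first two lemmas hold for every $\gamma\in(0,1)$.

**Lemma A.1.** *Let $F(p)=\mathsf E[e^{p\eta-\Lambda(p)\xi};R\le r]$. For $r\ge1$, $0\le p\le cr^{\gamma-1}$ and $j=0,1,2$,*

$$F^{(j)}(p)=\mathbf 1(j=0)+O(p^{m+1-j}+e^{-r^\gamma/2}).$$

**Lemma A.2.** *For $t\ge2$, $y\ge1$ and $r,p$ as above,*

$$\mathsf P\Big(\sup_{u\le t}X(u)>y\Big)\le Ct\big[e^{-py+t\Lambda(p)+Ctp^{m+1}}+e^{-r^\gamma/2}\big],\tag{A.1}$$

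$$\mathsf P\Big(\sup_{u\le t}|X(u)|>y\Big)\le Ct\exp\{-c\min(y^2/t,y^\gamma)\}.\tag{A.2}$$

*Bound (A.2) also holds for random walks with centered steps $Z$ satisfying $\mathsf E[e^{c_0|Z|^\gamma}]\le C_0$, with constants depending only on $c_0,C_0,\gamma$.*

### A.2 Airy test functions

From now on, except in Appendix C.3, fix numbers $\gamma_1$ and $\alpha$ with

$$\frac{2\beta}{1+\beta}<\gamma_1<\gamma,\qquad\frac{1-\beta}2<\alpha<1-\beta.$$

Define the following functions of $s$:

$$v=\Lambda''(\lambda),\qquad w=\Big(\frac v{2|\lambda'|}\Big)^{1/3},\qquad \mu=a|\lambda'|w=\frac{av}{2w^2}.$$

Then $d'=\Lambda'(\lambda)-\mu/\lambda$. Assumption 2.1 gives

$$\lambda'\sim-\frac{(1-\beta)\lambda}{2s},\quad \lambda''=O(\lambda/s^2),\quad w'=O(w/s),\quad \frac\mu\lambda\asymp\frac ws,\quad d''=O(\lambda/s).\tag{A.3}$$

The functions $\lambda$ and $w$ are regularly varying with indices $(\beta-1)/2$ and $(3-\beta)/6$. Consequently,

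$$\lambda,\quad \frac1{\lambda w},\quad \frac{w^2}s,\quad \frac s{w^3},\quad s\lambda^{m+1}\qquad\text{are all }O(s^{-\varepsilon}).\tag{A.4}$$

Since $\gamma_1>\beta$, we also have

$$Q(s+u)-Q(s)\le Cu^{\gamma_1},\qquad s,u\ge0.\tag{A.5}$$

Consider the Markov chain that moves in one cycle from $(s,y)$ to

$$\tilde s=s+\xi,\qquad\tilde y=y+\eta-d(\tilde s)+d(s).\tag{A.6}$$

Note that $|\tilde y-y|\le R$. For constants $k_1,k_2$, put

$$f(z)=\operatorname{Ai}(z-a),\qquad \theta(s)=\lambda(s)-k_1\frac{w(s)}s,\qquad g(s,y)=\int_0^y\min\{\theta(s),u^{\gamma_1-1}\}\,du.$$

For $y\ge0$, define

$$\varphi(s,y)=e^{Q(s)-k_2\log^3s+g(s,y)}\big[f(y/w(s))+s^{-2}\big],$$

$$\psi(s,y)=e^{Q(s)+k_2\log^3s+\lambda(s)y}\big[f(y/w(s))-s^{-2}\big]^+.$$

Both functions are set to zero for $y<0$.

**Lemma A.3.** *There are $k_1,k_2,s_0>0$ such that, for $s\ge s_0$:*

*(i) $\mathsf E[\varphi(\tilde s,\tilde y)]\le(1-1/s)\varphi(s,y)$ if $y\ge\ell(s)$;*

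*(ii) $\mathsf E[\varphi(\tilde s,\tilde y)]\le Ce^{Q(s)-k_2\log^3s}$ if $y<\ell(s)$;*

*(iii) $\mathsf E[\psi(\tilde s,\tilde y);R\le\ell(s)]\ge\psi(s,y)$ for all $y$.*

*Moreover, $\psi(s,y)>0$ implies $0<y<w(s)\log s$.*

### A.3 Boundary crossing

The next lemma steers a path into a narrow window at small cost.

**Lemma A.4.** *Let $\ell$ be a sufficiently large number and $s_1<s_2$. In (A.6), replace $d$ by any function with Lipschitz constant at most $1/\ell$ on $[s_1,\infty)$. Let $W\ge\ell$ be a function such that $W^2$ is 1-Lipschitz. For a continuous function $V$, put*

$$L=e^{V(\tilde s,\tilde y)-V(s,y)}\mathbf 1(R\le\ell).$$

*Suppose there is $\delta\ge0$ such that, whenever $s_1\le s\le s_2$ and $0<y<2W(s)$, we have $1/2\le L\le2$ on $\{R\le\ell\}$ and*

$$\mathsf E[L]\ge1-\delta,\qquad\delta\le W(s)^{-3/2},\qquad|\mathsf E[L(\tilde y-y)]|\le1/W(s).$$

*Start the chain at $(s_1,W(s_1))$, and let $(S,Y)$ be its first state with $S>s_2$. Let $\Omega$ be the event that, up to and including this state, all cycles satisfy $R\le\ell$ and all states satisfy $0<y<2W(s)$. Then*

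$$\mathsf E[e^{V(S,Y)};\Omega]\ge\exp\Big\{V(s_1,W(s_1))-C-C\int_{s_1}^{s_2}(\delta+W^{-2})\,ds\Big\}.$$

*The constant $C$ and the threshold for $\ell$ depend only on the law of a cycle.*

**Lemma A.5.** *For sufficiently large fixed $s_0$, put*

$$Y(u)=X(u)-d(s_0+u)+d(s_0)+w(s_0),\qquad H=\inf\{u\ge0:Y(u)\le-3\ell(s_0+u)\}.$$

*Then $\mathsf P(H>t)=\exp\{-Q(t)+\tilde O(1)\}$.*

The last lemma corrects the law of a time by a short delay.

**Lemma A.6.** *Suppose that $H_*\ge0$, that $\mathsf P(H_*>t)\le\overline G(t)$ for all $t\ge0$, and that $\mathsf P(H_*>t)=\exp\{-Q(t)+\tilde O(1)\}$. Then some function $T$ of $H_*$ and an independent uniform variable has law $G$ and satisfies*

$$H_*\le T\le H_*+J(H_*),\qquad J(s):=\frac{C\log^C(s+3)}{q(\max(s,t_0))}.$$

## Appendix B. Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

On $\{R\le r\}$ we have $|p\eta-\Lambda(p)\xi|\le R^\gamma/2$ if $c$ is small. Hence $F^{(m+1)}$ is uniformly bounded in the stated range. By (2.1), the numbers $F(0)-1,F'(0),\dots,F^{(m)}(0)$ would vanish without the truncation. With it they are $O(e^{-r^\gamma/2})$. Apply Taylor's formula. ∎

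### B.2 Proof of Lemma A.2

We may assume that $r$ is large and $te^{-r^\gamma/2}\le1$, since otherwise (A.1) is trivial. Put $\rho=C(p^{m+1}+e^{-r^\gamma/2})+1/t\le1$. Using $1-e^{-\rho\xi}\ge\rho(1-e^{-\xi})$ and Lemma A.1, we obtain

$$\mathsf E[e^{p\eta-(\Lambda(p)+\rho)\xi};R\le r]\le F(p)-c\rho\le1-c/t.$$

Also $\mathsf E[e^{pR_n};R_n\le r]\le C$. Markov's inequality therefore gives

$$\mathsf P\big(\tau_n\le t,\ X(\tau_n)+R_{n+1}>y,\ R_0,\dots,R_{n+1}\le r\big)\le Ce^{-py+(\Lambda(p)+\rho)t}(1-c/t)^n.$$

Sum over $n\ge0$ and add $\mathsf P(y<R_0\le r)\le Ce^{-py}$. The expected number of cycles that begin by time $t$ and have size above $r$ is at most $Cte^{-r^\gamma}$. This proves (A.1). Taking $r=y$ and $p=c\min(y/t,y^{\gamma-1})$, for both signs, gives (A.2).

For a random walk, discard the event that some step exceeds $y$. With the same $p$ we have $\mathsf E[e^{pZ};Z\le y]\le1+Cp^2$, and Markov's inequality applies at each step. Repeat for $-Z$. ∎

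### B.3 Proof of Lemma A.3

We use the following standard properties of the Airy function. We have $f''=(z-a)f$, $f(0)=0<f'(0)$, and $f>0$ on $(0,\infty)$. For $z\ge0$,

$$f(z)\le Ce^{-cz^{3/2}},\qquad z|f'(z)|+f'(z)^-\le C(1+z)^2f(z).\tag{B.1}$$

The second inequality follows from the behavior at zero and from $f'/f\sim-\sqrt z$ at infinity. The first gives the assertion about the support of $\psi$.

We choose $k_1$, then $k_2$, then $s_0$. Functions of time written without an argument are evaluated at $s$. Put $z=y/w$ and $\zeta=\eta-d'\xi$.

**Step 1: one small cycle.** This step holds for any fixed $k_1\ge0$ and any truncation level $\ell\in[\ell(s),2\ell(s)]$. On $\{R\le\ell\}$, (A.3) gives

$$\tilde y-y=\zeta+\tilde O(\lambda/s),\qquad Q(\tilde s)-Q(s)=q\xi+\tilde O(q/s),$$

$$\theta(\tilde s)-\theta(s)=\lambda'\xi+\tilde O(w/s^2).$$

Let $h(p)=q+\Lambda(p)-pd'$. Then $h(\lambda)=\mu$ and $h'(\lambda)=\mu/\lambda$, so

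$$h(\theta)=\mu+O(w^2/s^2),\qquad D:=\Lambda'(\theta)-d'=\frac\mu\lambda-(\sigma^2+o(1))k_1\frac ws.$$

Since $\mu+\lambda'y=-v(z-a)/(2w^2)$, it follows from (A.4) that, for $|z|\le\log^2s$,

$$Q(\tilde s)+\theta(\tilde s)\tilde y-Q(s)-\theta y=\theta\eta-\Lambda(\theta)\xi-\frac{v(z-a)}{2w^2}\xi+O(s^{-1-\varepsilon}).\tag{B.2}$$

Put $L_0=e^{\theta\eta-\Lambda(\theta)\xi}\mathbf 1(R\le\ell)$ and $\bar\xi=\mathsf E[L_0\xi]$, so that $\bar\xi\to\mathsf E[\xi]$. In Lemma A.1 with $r=\ell$,

$$F'(\theta)=\mathsf E[L_0(\zeta-D\xi)],\qquad F''(\theta)=\mathsf E\big[L_0\{(\zeta-D\xi)^2-\Lambda''(\theta)\xi\}\big].$$

Both $D$ and $\Lambda''(\theta)-v$ are $O(w/s)$, and $1/w=O(\lambda)$. Thus

$$\mathsf E[L_0]-1,\qquad\frac{\mathsf E[L_0\zeta]-\bar\xi D}{w},\qquad\frac{\mathsf E[L_0(\zeta^2-v\xi)]}{w^2}\qquad\text{are all }O(s^{-1-\varepsilon}).\tag{B.3}$$

**Step 2: the range $0\le z\le\log s$.** Now take $\ell=\ell(s)$. We treat the two functions together.

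For $\varphi$, put $\iota=1$ and choose $k_1$ so large that $-D\asymp w/s$. For $\psi$, put $\iota=-1$ and use Step 1 with $k_1=0$, so that $\theta=\lambda$ and $D\asymp w/s$. In both cases,

$$-C/s\le\iota D/w\le-c/s.\tag{B.4}$$

The function $g(s,\cdot)$ is linear up to $y_*:=\theta^{-1/(1-\gamma_1)}$. The choice of $\gamma_1$ gives

$$y_*/(s\lambda)\to\infty.\tag{B.5}$$

In particular, $y_*$ is much larger than $w\log s$. For $\varphi$ we assume $y\ge\ell$, so $\tilde y\ge0$ on $\{R\le\ell\}$. The exponential factor therefore has the form $\exp\{Q-\iota k_2\log^3s+\theta y\}$ at both states. By (B.2), its ratio $\Xi$ at the two states satisfies

$$\Xi\,\mathbf 1(R\le\ell)=L_0\Big[1-\frac{v(z-a)}{2w^2}\xi-3\iota k_2\frac{\log^2s}s\xi+O(s^{-1-\varepsilon})\Big].$$

For $\tilde z=\tilde y/w(\tilde s)$ we have

$$\tilde z-z=\zeta/w+O(z\xi/s)+O(s^{-1-\varepsilon}).$$

Write $f,f'$ for the values at $z$. By the Airy equation and Gronwall's inequality, the third derivative is $\tilde O(1)(f+|f'|)$ between $z$ and $\tilde z$. Since $w^{-3}=O(s^{-1-\varepsilon})$, Taylor's formula gives

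$$f(\tilde z)=f+\frac\zeta wf'+\frac{(z-a)\zeta^2}{2w^2}f+O(\xi z|f'|/s)+O(s^{-1-\varepsilon})(f+|f'|).$$

Put $\Psi=f+\iota s^{-2}$. We may assume $\Psi>0$, since otherwise (iii) is trivial. Define

$$\mathcal D=\iota\Big\{\mathsf E\big[\Xi\,(f(\tilde z)+\iota\tilde s^{-2});R\le\ell\big]-\Psi\Big\}.$$

Multiply the two expansions and use (B.3). The two terms containing $(z-a)f/w^2$ cancel up to the stated error, and

$$\mathcal D=-3k_2\bar\xi\frac{\log^2s}s\Psi+\iota\bar\xi\frac Dwf'-\frac{\bar\xi v(z-a)}{2w^2s^2}+O\Big(\frac{z|f'|+s^{-2}}s\Big)+O(s^{-1-\varepsilon})(f+|f'|).$$

For $s$ large, the constant in the first error term does not depend on $k_2$. By (B.1) and (B.4),

$$\mathcal D\le-(3k_2\bar\xi-C)\frac{\log^2s}s\Psi-\frac cs(f')^++\frac1{s^2}\Big[C\frac{\log^2s}s-\frac{\bar\xi v(z-a)}{2w^2}\Big],$$

with $C$ independent of $k_2$. Choose $k_2$ so that $3k_2\bar\xi-C\ge1$ for large $s$.

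If $z\ge a+1$, the last bracket is negative by (A.4). If $z\le a+1$, the last term is $O(s^{-2})$, whereas $\Psi+(f')^+\ge c$. In either case, for large $s$,

$$\mathcal D\le-2\Psi/s.$$

For $\iota=-1$ this proves (iii). Indeed, $f$ is negative just to the left of zero, so $\psi(\tilde s,\tilde y)$ dominates the exponential factor times $f(\tilde z)-\tilde s^{-2}$ even when $\tilde y<0$. For $\iota=1$ it gives

$$\mathsf E[\varphi(\tilde s,\tilde y);R\le\ell]\le(1-2/s)\varphi(s,y).\tag{B.6}$$

**Step 3: (B.6) for $z>\log s$.** On $\{R\le\ell\}$, (B.1) gives

$$f(\tilde z)+\tilde s^{-2}\le(1+s^{-2})(f(z)+s^{-2}).$$

Let $p=\min(\theta,y^{\gamma_1-1})$. Concavity of $g(s,\cdot)$ and $\theta'\sim\lambda'<0$ yield

$$g(\tilde s,\tilde y)-g(s,y)\le p(\tilde y-y)-\tfrac14\xi|\lambda'|\min(y,y_*).$$

We claim that $h(p)\le|\lambda'|\min(y,y_*)/4$. If $y\le y_*$, then $h(p)=h(\theta)\le2a|\lambda'|w$, while $y>w\log s$. If $y>y_*$, then $h(p)\le C\lambda^2$ and (B.5) applies. Thus the exponent in $\varphi$ increases by at most

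$$p\eta-\Lambda(p)\xi-3k_2\xi\frac{\log^2s}s+O(s^{-1-\varepsilon}).$$

By Lemma A.1, the exponential of this quantity has expectation at most $1-c(\log^2s)/s$ on $\{R\le\ell\}$. This proves (B.6).

**Step 4: large cycles and small $y$.** The function $g$ is nonincreasing in $s$, and $g(s,y+u)\le g(s,y)+u^{\gamma_1}/\gamma_1$. Together with (A.5), this gives

$$\varphi(\tilde s,\tilde y)\le C\exp\{Q(s)-k_2\log^3s+g(s,y^+)+CR^{\gamma_1}\}.$$

Statement (ii) follows because $g(s,\ell)\le1$. For $y\ge\ell$, the event $\{R>\ell\}$ contributes at most

$$Cs^2\varphi(s,y)\,\mathsf E[e^{CR^{\gamma_1}};R>\ell]=o(1/s)\varphi(s,y).$$

Adding (B.6) proves (i). ∎

### B.4 Proof of Lemma A.4

Put $\rho=\delta+W^{-2}$ and $L_1=L\exp\{k_4\int_s^{\tilde s}\rho\}$, with $k_4$ to be chosen. When $\ell$ is large in terms of $k_4$, we have $L_1-L=O(k_4\xi W^{-3/2})L$. Therefore

$$\mathsf E[L_1]\ge1-\delta+ck_4\rho,\qquad|\mathsf E[L_1(\tilde y-y)]|\le2/W,$$

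$$\mathsf E[L_1(\tilde y-y)^2]\ge c,\qquad\mathsf E[L_1(1+R)^3]\le C,$$

with $c,C$ independent of $k_4$.

Let $x=y/W(s)-1\in(-1,1)$. On $\{R\le\ell\}$ its next value satisfies $\tilde x-x=(\tilde y-y)/W+O(\xi/W^2)$. We use the classical Hopf barrier $\chi(x)=e^{-k_3x^2}-e^{-k_3}$. Taylor's formula gives

$$\mathsf E[L_1\chi(\tilde x)]\ge\chi(x)\mathsf E[L_1]+W^{-2}\Big\{\tfrac12\mathsf E[L_1(\tilde y-y)^2]\chi''(x)-C|\chi'(x)|-C(k_3)/W\Big\}.$$

Choose $k_3$ large. For large $\ell$, the expression in braces is nonnegative on $1/2\le|x|\le1$, because there $\chi''\ge(k_3^2-2k_3)e^{-k_3x^2}$ and $|\chi'|\le2k_3e^{-k_3x^2}$. On $|x|\le1/2$ it is at least $-C\chi(x)$. A large $k_4$ now gives

$$\mathsf E[L_1\chi(\tilde x)^+]\ge\chi(x).$$

Consider $\chi(x)^+$ times the product of the successive weights $L_1$. Stop it when the chain leaves $0<y<2W(s)$ or passes $s_2$. It is a submartingale, and it is bounded because the weights telescope. Optional stopping and $\int_{s_2}^S\rho\le2$ on $\Omega$ prove the lemma. ∎

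### B.5 Proof of Lemma A.5

Put $S_n=s_0+\tau_n$, $Y_n=Y(\tau_n)$ and $\ell_t=\ell(s_0+t)$. The pair $(S_n,Y_n)$ follows (A.6), and still does so after a constant is added to $Y_n$.

**Upper bound.** Let $\Omega_n=\{\tau_n\le t,\ H>\tau_n\}$. On this event $Y_n+4\ell_t\ge\ell(S_n)$. Summing Lemma A.3(i) gives

$$\sum_n\mathsf E[\varphi(S_n,Y_n+4\ell_t)/S_n;\Omega_n]\le\mathsf E[\varphi(S_0,Y_0+4\ell_t)]\le e^{\tilde O(1)}.$$

Hence $\sum_n\mathsf E[e^{Q(S_n)};\Omega_n]\le e^{\tilde O(1)}$. If $H>t$, then either $\tau_0>t$, or $\Omega_n$ occurs with $\xi_{n+1}>t-\tau_n$ for some $n$. By (A.5),

$$\mathsf P(\xi>t-u)\le Ce^{Q(u)-Q(t)},\qquad \mathsf P(\tau_0>t)\le Ce^{-Q(t)}.$$

The upper bound follows.

**Lower bound.** For large $s_0$, the event $\{R_0\le\ell(s_0)\}$ has probability at least $1/2$. On it, $Y>0$ throughout cycle $0$ and $Y_0/w(S_0)$ is close to one. Thus $\psi(S_0,Y_0)\ge c$.

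Put $s_2=s_0+t$. Let $\nu$ be the first index with $S_\nu>s_2-9w(t)^2\log^2t$. Let $\Omega'$ be the event that $R_0\le\ell(s_0)$, that $R_{n+1}\le\ell(S_n)$ for $n<\nu$, and that $\psi(S_n,Y_n)>0$ for $n\le\nu$. Lemma A.3(iii) and optional stopping for a bounded submartingale give $\mathsf E[\psi(S_\nu,Y_\nu);\Omega']\ge c$. With $V(s,y)=Q(s)+\lambda(s)y$, we obtain

$$\mathsf E[e^{V(S_\nu,Y_\nu)};\Omega']\ge e^{-\tilde O(1)}.\tag{B.7}$$

On $\Omega'$ we have $0<Y_\nu<2w(t)\log t$. Conditionally on the cycles up to $\nu$, apply Lemma A.4 to the chain $(S_n,Y_n+\ell_t)$, $n\ge\nu$, with $\ell=\ell_t$, $s_1=S_\nu$ and

$$W(s)^2=\min\{(Y_\nu+\ell_t)^2+s-s_1,\ \ell_t^2+|s_2-s|\}.$$

Then $W(s_1)=Y_\nu+\ell_t$, and $\ell_t\le W\le4w(t)\log t$ on $[s_1,s_2]$. By (B.2) and (B.3) with $k_1=0$, we may take $\delta=\tilde O(w(t)^{-2})$, and

$$\mathsf E[L(\tilde y-y)]=O(w(t)/t)+\tilde O(w(t)^{-2})=o(1/W).$$

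So all hypotheses hold for large $t$, and $\int_{s_1}^{s_2}(\delta+W^{-2})=\tilde O(1)$.

On $\Omega$, the final state has time coordinate $t+\tilde O(1)$ and height $\tilde O(1)$, so $V=Q(t)+o(1)$ there. Combining Lemma A.4 with (B.7) gives

$$\mathsf P(\Omega'\cap\Omega)\ge e^{-Q(t)-\tilde O(1)}.$$

On this event, $Y(u)>-\ell(s_0+u)$ up to $\tau_\nu$, and $Y(u)>-2\ell_t$ from then until after time $t$. Hence $H>t$. ∎

### B.6 Proof of Lemma A.6

Randomizing at the atoms of $H_*$ produces a uniform variable $Z$ such that $H_*=\inf\{t\ge0:\mathsf P(H_*>t)\le Z\}$ almost surely. Put $T=\inf\{t\ge0:\overline G(t)\le Z\}$. Then $T$ has law $G$ and $T\ge H_*$.

Since $Q(s+J(s))-Q(s)\sim q(s)J(s)$, a large $C$ gives $\overline G(s+J(s))\le\mathsf P(H_*>s)$ for all $s\ge0$. Hence $T\le H_*+J(H_*)$. On the exceptional null set, put $T=H_*$. ∎

## Appendix C. Proofs of Main Results

### C.1 Proof of Theorem 3.1

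We begin with two estimates. Put $\Gamma(y)=\min\{\lambda(t)y,y^{\gamma_1}\}$. For any fixed $c>0$ and any $0\le J=\tilde O(1/q(t))$, we have, for large $t$,

$$Q(t)-Q(u)-c\,\Gamma\big(t^\alpha+(t-u-J)^+\big)\le-t^\varepsilon,\qquad0\le u\le t.\tag{C.1}$$

Indeed, let $y=(t-u-J)^+$. Regular variation gives

$$Q(t)-Q(u)\le Cq(t)(t-u)\le\tilde O(1)+Cq(t)y.$$

Here $q(t)y=o(\Gamma(y))$ uniformly for $0<y\le t$. Moreover, $2\Gamma(t^\alpha+y)\ge\Gamma(t^\alpha)+\Gamma(y)$, and $\Gamma(t^\alpha)$ exceeds a positive power of $t$.

Next, let $T$ be non-anticipating with tail at most $\overline G$. For integers $j\ge0$,

$$\sum_n\mathbf 1(T>\tau_n,\ j\le\tau_n<j+1)\min(\xi_{n+1},1)\le2\cdot\mathbf 1(T>j).$$

Taking expectations gives

$$\sum_n\mathsf P(T>\tau_n,\ j\le\tau_n<j+1)\le Ce^{-Q(j)}.\tag{C.2}$$

We shall also use $\overline G(t+O(t^\alpha))\sim\overline G(t)$, which holds because $\alpha<1-\beta$.

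**Proof of (i).** We first show that, for each sign and uniformly in $T$,

$$\mathsf P\big(X(u)>d(t)+t^\alpha+b(t-u)\text{ for some }u\le\min(T,t)\big)\le e^{-Q(t)-t^\varepsilon}.\tag{C.3}$$

Put $S_n=s_0+\tau_n$, $Y_n=X(\tau_n)-d(S_n)$ and $\varphi_n=\varphi(S_n,Y_n)$. Non-anticipation and Lemma A.3(i), (ii) give

$$\mathsf E[\varphi_{n+1};T>\tau_{n+1}]\le\mathsf E[(1-1/S_n)\varphi_n;T>\tau_n]+C\,\mathsf E[e^{Q(S_n)-k_2\log^3S_n};T>\tau_n].$$

The last terms are summable by (C.2), and $\mathsf E[\varphi_0]<\infty$. Thus $\sum_n\mathsf E[\varphi_n/S_n;T>\tau_n]\le C$. Using (C.2) again for the states with $Y_n<0$, we obtain

$$\sum_n\mathsf E[e^{Q(S_n)+g(S_n,Y_n^+)};\ T>\tau_n,\ \tau_n\le t]\le e^{\tilde O(1)}.\tag{C.4}$$

If the event in (C.3) occurs with $u\le\tau_0$, then $R_0\ge ct$. This has probability at most $Ce^{-ct^\gamma}$, which is negligible. Otherwise $\tau_n<u\le\tau_{n+1}$ for some $n$. Then $T>\tau_n$, $\tau_n\le t$ and

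$$Y_n+(1+b)R_{n+1}>t^\alpha-s_0+b(t-\tau_n).$$

The function $g(S_n,\cdot)$ is subadditive and at least $c\Gamma$. Therefore

$$g(S_n,Y_n^+)+CR_{n+1}^{\gamma_1}\ge c\,\Gamma(t^\alpha+t-\tau_n).$$

Apply the exponential Markov inequality and integrate out $R_{n+1}$. Then (C.1) with $J=0$ and (C.4) yield (C.3).

For the upper bound, choose $t$ with $b_+(t)+t^\alpha=x$. If $T\le t$ and $M(T)>x$, the event in (C.3) occurs for the plus sign. Hence

$$\mathsf P(M(T)>x)\le(1+o(1))\overline G(t)\sim U_+(x).$$

For the lower bound, choose $t$ with $b_-(t)-2t^\alpha=x$. The left side is eventually increasing in $t$. If $T>t$ and $B(T)\le x$, then for the minus sign

$$X(T)\ge d(T)+2T^\alpha>d(j)+j^\alpha+b(j-T),\qquad j=\lceil T\rceil.$$

By (C.3), this has probability at most $\sum_{j>t}e^{-Q(j)-j^\varepsilon}=o(\overline G(t))$. Therefore

$$\mathsf P(B(T)>x)\ge(1-o(1))\overline G(t)\sim U_-(x).$$

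**Proof of (ii).** Fix a sign and take $H$ from Lemma A.5. Let $\omega\ge0$ be independent of the cycles, with

$$\mathsf P(\omega>t)=c\exp\{-\log^C(t+3)\},\qquad t\ge0.$$

For small $c$ and large $C$, the time $H_*=\min(H,\omega)$ satisfies the assumptions of Lemma A.6. Let $T$ be the time supplied by that lemma.

By right-continuity, $H$ is a stopping rule, and so is $H_*$. The value of $T\ge H_*$ is known at time $H_*$. Thus $T$ is a stopping rule with law $G$. We claim that

$$\mathsf P\big(T\le t,\ X(T)<d(T)-t^\alpha-\tfrac b2(t-T)\big)\le e^{-Q(t)-t^\varepsilon}.\tag{C.5}$$

Put $J=\sup_{s\le t}J(s)=\tilde O(1/q(t))$. On $\{T\le t\}$, Lemma A.6 and $d'=O(\lambda)$ give

$$T-H_*\le J,\qquad d(T)-d(H_*)=\tilde O(1/\lambda(t))=o(t^\alpha).$$

Suppose that $\tau_n<H_*\le\tau_{n+1}$, and put

$$Z_n=R_{n+1}+\sup_{0\le u\le J}|X(\tau_{n+1}+u)-X(\tau_{n+1})|.$$

The barrier has not been reached at $\tau_n$, so

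$$X(\tau_n)\ge d(\tau_n)-\tilde O(1)\ge d(H_*)-R_{n+1}-\tilde O(1).$$

Hence $d(T)-X(T)\le2Z_n+o(t^\alpha)$. Also $t-T\ge(t-\tau_n-J)^+-Z_n$. The event in (C.5) therefore implies

$$Z_n\ge c\,\big(t^\alpha+(t-\tau_n-J)^+\big).$$

The same holds when $H_*\le\tau_0$, with $n=-1$ and with $\tau_{-1}$ and $X(\tau_{-1})$ read as zero.

For $n\ge0$, $Z_n$ is independent of $(\tau_n,\mathbf 1(H_*>\tau_n))$. By (A.2) and $y^2/J\ge\lambda(t)y-\lambda(t)^2J/4$,

$$\mathsf P(Z_n>y)\le e^{\tilde O(1)-c\Gamma(y)},\qquad y\ge1,\ n\ge-1.$$

Sum over $n$ using (C.2) for $H_*$, and apply (C.1) with $J+1$ in place of $J$. This proves (C.5).

For the plus sign, choose $t$ with $b_+(t)-2t^\alpha=x$. If $T>t$ and $B(T)\le x$, the event in (C.5) occurs with $t$ replaced by $\lceil T\rceil$. Summation as in (i) gives $U_+(x)\lesssim\mathsf P(B(T)>x)$.

For the minus sign, choose $t$ with $b_-(t)+t^\alpha=x$. Since $b_-'\ge b/2$, the event $\{T\le t,\ B(T)>x\}$ is contained in the event in (C.5). Hence $\mathsf P(B(T)>x)\lesssim U_-(x)$.

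Part (i) supplies the reverse inequalities. ∎

### C.2 Proof of Theorem 3.2

Apply (A.1) with $p=p(Q(t)/t)$ and $r=t^{(1+\beta)/2}$. Because $\gamma>2\beta/(1+\beta)$, we have $p=o(r^{\gamma-1})$, and $r^\gamma/Q(t)$ exceeds a positive power of $t$. Also $p\hat d(t)-t\Lambda(p)=Q(t)$ and $tp^{m+1}\to0$. Thus

$$\mathsf P\Big(\sup_{u\le t}X(u)>\hat d(t)+t^\alpha\Big)\le e^{-Q(t)-t^\varepsilon}.$$

This gives (C.3), with $\hat d$ in place of $d$, for every $T$. The deduction of the tail bounds from (C.3) did not use non-anticipation, so the asserted bounds follow.

To attain them, fix a sign and choose $\alpha'\in(1-\beta,2\alpha)$. For large integers $n$, put

$$Q_n=Q(n)+\log^2n,\qquad p_n=p(Q_n/n),\qquad x_n=n\Lambda'(p_n)\ge\hat d(n).$$

Let $E_n$ be the event that

$$X(n)\ge x_n-4\ell(n)\quad\text{and}\quad X(u)\ge x_n-n^\alpha/2\ \text{ for }n\le u\le n+n^{\alpha'}.$$

The same use of (A.1) gives $\mathsf P(E_n)\le Cne^{-Q_n}$.

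For a lower bound, put $\ell=\ell(n)$ and restrict to $\{R_0\le\ell\}$. Apply Lemma A.4 to the chain $(\tau_k,\ X(\tau_k)-\Lambda'(p_n)\tau_k+2\ell)$, whose initial height $y_0$ lies in $[\ell,3\ell]$. Take $s_1=\tau_0$, $s_2=n$, $\delta=1/n$, and

$$V(s,y)=p_ny+sQ_n/n,\qquad W(s)^2=\min\{y_0^2+s-\tau_0,\ \ell^2+|n-s|\}.$$

The increment of $V$ is exactly $p_n\eta-\Lambda(p_n)\xi$. The hypotheses follow from Lemma A.1, since $W=O(\sqrt n)$, $p_n^{m+1}=o(1/n)$ and $p_n^m=o(n^{-1/2})$.

Here $V$ starts at $o(1)$ and, on $\Omega$, ends at $Q_n+o(1)$. Hence $\mathsf P(\Omega)\ge e^{-Q_n-O(\log n)}$. On $\Omega$ we have $X\ge x_n-4\ell$ throughout the last cycle, which covers time $n$. By (A.2), with conditional probability tending to one, $X$ then changes by less than $n^\alpha/4$ during the next $n^{\alpha'}$ time units. Thus

$$\mathsf P(E_n)\ge e^{-Q(n)-\tilde O(1)}.$$

Let $H_*$ be the largest $n\ge n_0$ for which $E_n$ occurs, and zero if there is none. It is finite by the Borel–Cantelli lemma. For large $n_0$ it satisfies the assumptions of Lemma A.6; let $T$ be the resulting time.

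We have $J(n)\le n^{\alpha'}$ and $\hat d(n+J(n))-\hat d(n)=o(n^\alpha)$ for large $n$. Hence there is a constant $t_1$ such that

$$X(T)\ge\hat d(T)-T^\alpha\qquad\text{whenever }T>t_1.$$

For the plus sign this gives $\hat U_+(x)\lesssim\mathsf P(B(T)>x)$. For the minus sign it gives

$$\mathsf P(B(T)>x)\le(1+o(1))\hat U_-(x)+\mathsf P(M(t_1)>x).$$

The last term is $O(e^{-cx^\gamma})=o(\hat U_-(x))$ by (A.2). ∎

### C.3 Proof of Theorem 3.3

Take the plus sign, let $t,\theta$ solve (3.1), and write $q=q(t)$. We have $\log\Pi(x)\sim-Q(t)$. Put

$$\nu=\inf\{u:B(u)>x\},\qquad N=\min\{n:M(\tau_n)>x\},\qquad n_1=\lceil2x/\mathsf E[\Delta B_1]\rceil,$$

$$\Omega=\{N\le n_1,\ \nu\le2t,\ R_0,\dots,R_N\le t\}.$$

By Lemma A.2, the events $\{N>n_1\}$ and $\{\max_{n\le n_1}R_n>t\}$ have probability $O(te^{-ct^\gamma})=o(\Pi(x))$. Also $\overline G(2t)=o(\Pi(x))$. Thus

$$\mathsf P(M(T)>x)\le\mathsf E[\overline G(\nu-);\Omega]+o(\Pi(x)).\tag{C.6}$$

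Let $\hat{\mathsf P}$ make the cycles independent with densities proportional to

$$e^{\theta\Delta B_n-q\Delta\tau_n}\mathbf 1(R_n\le t),$$

where $\Delta B_0=B(\tau_0)$ and $\Delta\tau_0=\tau_0$. Since $\gamma>\beta$, Lemma A.1 applies with $r=t$. For $n\ge1$, the normalizing constant is $1+o(1/t)$, and

$$\hat{\mathsf E}[\Delta B_n-(x/t)\Delta\tau_n]=F'(\theta)/F(\theta)=o(1/t).$$

The normalizing constant of cycle $0$ tends to one. Moreover, $\hat{\mathsf E}[e^{R_n^\gamma/2}]\le C$ for all $n$. Changing measure up to cycle $N$ gives

$$\mathsf E[\overline G(\nu-);\Omega]\sim\Pi(x)\,\hat{\mathsf E}[Z;\Omega],\qquad Z=\overline G(\nu-)\,e^{Q(t)+q(\tau_N-t)-\theta(B(\tau_N)-x)}.$$

Let $R^*=\max_{n\le n_1}R_n$, which is at most $t$ under $\hat{\mathsf P}$. On $\{N\le n_1\}$,

$$|\tau_N-\nu|+|B(\tau_N)-x|\le3R^*,\qquad|\nu-t|\le CR^*+C\max_{n\le n_1}|B(\tau_n)-x\tau_n/t|.$$

The last assertion of Lemma A.2 yields, for $y\ge1$,

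$$\hat{\mathsf P}(R^*>y)\le Cte^{-y^\gamma/2},\qquad\hat{\mathsf P}(N\le n_1,\ |\nu-t|>y)\le Cte^{-c\min(y^2/t,\,y^\gamma)}.\tag{C.7}$$

It also gives $\hat{\mathsf P}(N\le n_1)\to1$, so $\hat{\mathsf P}(\Omega)\to1$.

For $0\le u\le2t$ we have $Q(t)+q(u-t)-Q(u)=O(q(u-t)^2/t)$. Hence, on $\Omega$,

$$Z=\overline G(\nu-)e^{Q(\nu)}\exp\{O(qR^*+q(\nu-t)^2/t)\}.$$

By (C.7), $Z\mathbf 1(\Omega)\to1$ in $\hat{\mathsf P}$-probability.

Uniformly for $1\le y\le t$, we have $qy=o(y^\gamma)$ and $qy^2/t=o(\min(y^2/t,y^\gamma))$. Integrate the two bounds in (C.7) above $1/q$ and $\sqrt{t/q}$, respectively. This shows that every fixed exponential moment of $qR^*$, and of $q(\nu-t)^2/t$ on $\Omega$, stays bounded. By the Cauchy–Schwarz inequality, $\hat{\mathsf E}[Z^2;\Omega]=O(1)$. Thus $\hat{\mathsf E}[Z;\Omega]\to1$, and (C.6) gives

$$\mathsf P(M(T)>x)\lesssim\Pi(x).$$

For the lower bound, note that $R_N\le\ell(t)$ implies $B(\tau_N)\ge x-2\ell(t)$. Under $\mathsf P$, the cycles after $N$ are independent of the earlier ones. By the strong law of large numbers, with probability tending to one,

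$$B(\tau_N+u)-B(\tau_N)>2\ell(t)\qquad\text{for all }u\ge q^{-1/2}.$$

Therefore

$$\mathsf P(B(T)>x)\ge(1-o(1))\,\mathsf E[\overline G(\tau_N+q^{-1/2});\ \Omega,\ R_N\le\ell(t)].$$

Under $\hat{\mathsf P}$, the extra restriction has probability tending to one, and $\overline G(\tau_N+q^{-1/2})/\overline G(\nu-)\to1$ in probability. The same change of measure shows that the right side is at least $(1-o(1))\Pi(x)$. ∎
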